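# Cautious Pricing: Fast Rates against the Full-Horizon Benchmark under Adversarial Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an adversarial long-term budget, an online algorithm cannot in general match the best fixed action that is feasible over the whole horizon. This has led to weaker comparators, such as the $K$-benchmark of Liakopoulos et al. (2019). We ask instead what the full-horizon benchmark costs on a given problem. We assume one budget, a known horizon $T$, strongly convex losses, a strictly feasible action, and a known finite-dimensional convex family of inputs.

We define a two-point index $S(T)$ and give an algorithm that never exceeds the total budget and has regret $\mathcal O((1+S(T))\log T)$. The same index, restricted to inputs whose cost the adversary can perturb in both directions, bounds the worst regret over horizons up to $T$ from below.

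For ad placement with a fixed smooth utility, adversarial clicks and interior optimal bids, this gives a sharp threshold. The minimax regret is $\Theta(\log T)$ if relative risk aversion is below $2$ at every optimal bid, and $\Theta(T)$ if it exceeds $2$ at one of them. At the threshold, each of the rates $T^{1/3},T^{2/5},T^{3/7},\dots$ and $\sqrt T$ occurs.

## 1. Introduction

An advertiser posts bids $x_t$ on $d$ websites in rounds $t=1,\dots,T$. She then sees the click counts $p_t$, pays $\langle p_t,x_t\rangle$, and receives utility $u(x_t)$. Her total budget is $T$. A competitor who generates fake clicks changes her bill without changing her utility. She would like to do as well as the best fixed bid that she could have afforded over the campaign.

This is an instance of the online problem

$$\text{minimize }\sum_{t=1}^T f_t(x_t)\qquad\text{subject to }\sum_{t=1}^T g_t(x_t)\le 0, \tag{1}$$

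in which the convex functions $f_t,g_t$ are revealed after $x_t$ is chosen.

Mannor et al. (2009) exhibited an instance of (1) on which the regret or the overspending must be linear. Liakopoulos et al. (2019), whose motivating example is the one above, therefore required the comparator to balance its budget on every window of $K=o(T)$ rounds. The restriction can be expensive: in their experiments, the comparator for $K=1$ has up to 85% excess loss relative to the one for $K=T$.

One hard instance does not show that the advertiser's own problem is hard. We show that with logarithmic or square-root utility she can match the $K=T$ comparator to within $\mathcal O(\log T)$ and stay within budget, against every sequence of click counts in a bounded positive range. This follows from a general analysis of the case $K=T$ for strongly convex losses.

| Paper | Comparator | Regret | Residual | Assumption |
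|---|---|---|---|---|
| Liakopoulos et al. (2019) | window $K$ | $\mathcal O(\sqrt T+KT/V)$ | $\mathcal O(\sqrt{VT})$ | $K<V<T$ |
| Sinha & Vaze (2024) | window $1$ | $\mathcal O(\log T)$ | $\mathcal O(\sqrt{T\log T})$ | strongly convex losses |
| Braverman et al. (2026) | $N$ experts within $D$ of a plan | $\mathcal O((D+\sqrt T)\sqrt{\log N})$ | $0$ | null action, bounded reward-to-cost ratio |
| Mannor et al. (2009); Bernstein & Shimkin (2015) | window $T$ | $\mathcal O(\sqrt T)$ | $\mathcal O(\sqrt T)$ | finite game, concave Lipschitz $\varphi$ |
| This paper | window $T$ | from $\Theta(\log T)$ to $\Theta(\sqrt T)$ | $0$ | (A1)–(A3), concave $\varphi$ |

*Table 1.* Representative guarantees under adversarial constraints. Here $\varphi$ is the hindsight value as a function of the average input.

### 1.1. Related work

The closest work is Mannor et al. (2009). For finite games with an open-ended horizon, they showed that the concave envelope of the hindsight value is attainable, and that it cannot be improved when there is one constraint. Concavity as the criterion for sublinear regret is therefore their idea. Bernstein & Shimkin (2015) attain the envelope at the usual approachability rate, and Mannor et al. (2014) study other attainable targets. Our algorithm borrows from Bernstein and Shimkin the use of a saddle point to generate an auxiliary input in each round. Our contribution concerns rates: when regret below $\sqrt T$ is possible, and how far below.

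Most later work limits how the comparator may spend. It must be feasible in every round (Neely & Yu, 2017; Sinha & Vaze, 2024), feasible on windows (Liakopoulos et al., 2019), or close to a spending plan (Stradi et al., 2025; Braverman et al., 2025; 2026). Our comparator may run ahead of the uniform pace by a constant fraction of the budget.

Logarithmic regret is classical without a budget (Hazan et al., 2007), and is known with a budget when inputs are i.i.d. (Jasin, 2014; Li & Ye, 2022). Our lower bounds use a random walk of prices, in the spirit of Braverman et al. (2025). Describing a minimax rate by a two-point modulus follows Donoho & Liu (1991). The number $2$ is known in consumer theory as the risk aversion threshold for convexity of indirect utility (see, e.g., Quah, 2000).

### 1.2. Our contributions

Under the assumptions of Section 2.1, we obtain three results.

1. We give an algorithm, *cautious anchored pricing* (CAP), that meets the budget and has regret $\mathcal O(\sum_{t\le T}(1+S(t))/t)$. The index $S$ measures how cheaply the adversary can move the shadow price of the budget.
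2. We prove lower bounds in terms of the same index, restricted to inputs whose cost can be perturbed in both directions. They also apply to algorithms that may overspend at a fixed penalty.
3. We compute the minimax rate for ad placement with a fixed smooth utility and interior optimal bids, apart from some degenerate cases at the threshold. For logarithmically homogeneous utilities, which may themselves be adversarial, the budget adds only $\mathcal O(\log T)$ to an unconstrained regret.

## 2. OCO against the full-horizon benchmark

### 2.1. Problem formulation and assumptions

In round $t$ the learner picks $x_t\in\mathcal X$ and then observes an *input* $\theta_t\in\Theta$. The round's functions are $f_t=f_{\theta_t}$ and $g_t=g_{\theta_t}$, where

$$f_\theta(x)=\langle\theta,\mathbf f(x)\rangle,\qquad g_\theta(x)=\langle\theta,\mathbf g(x)\rangle .$$

The learner knows $T,\mathcal X,\Theta,\mathbf f,\mathbf g$. The input sequence is arbitrary.

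**(A1)** The sets $\mathcal X\subset\mathbb R^d$ and $\Theta\subset\mathbb R^n$ are convex and compact, and $\|\theta\|\le1$ on $\Theta$. The maps $\mathbf f,\mathbf g:\mathcal X\to\mathbb R^n$ are $G$-Lipschitz and have norm at most $F$.

**(A2)** For every $\theta\in\Theta$, $f_\theta$ is $\alpha$-strongly convex and $g_\theta$ is convex.

**(A3)** There are $x_0\in\mathcal X$ and $\rho>0$ with $g_\theta(x_0)\le-\rho$ for all $\theta\in\Theta$.

No differentiability is required. For a price $\pi\ge 0$, define

$$L_\theta(x,\pi)=f_\theta(x)+\pi g_\theta(x),\qquad \psi_\theta(\pi)=\min_{x\in\mathcal X}L_\theta(x,\pi),\qquad \varphi(\theta)=\min_{x\in\mathcal X:\,g_\theta(x)\le0}f_\theta(x).$$

Denote the two minimizers by $y_\theta(\pi)$ and $x_\theta$. By (A3), strong duality holds: $\varphi(\theta)=\max_{\pi\ge0}\psi_\theta(\pi)$. We call any maximizer $\lambda$ a *multiplier* of $\theta$. It satisfies $x_\theta=y_\theta(\lambda)$, $\lambda g_\theta(x_\theta)=0$ and $\lambda\le\bar\lambda\triangleq2F/\rho$. In particular, $\varphi$ is Lipschitz.

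All prices below lie in $[0,\bar\pi]$, where

$$\bar\pi\triangleq\frac{1+F(2+\bar\lambda)}{\rho}>\bar\lambda .$$

The letters $c,C$ denote positive constants that may depend on the problem but not on $T$.

### 2.2. Performance metric

#### 2.2.1. Regret and residual

Let $\bar\theta_t$ be the mean of the first $t$ inputs. The regret over the $T$-benchmark and the residual are

$$R(T)=\sum_{t=1}^Tf_t(x_t)-T\varphi(\bar\theta_T),\qquad Ctr(T)=\sum_{t=1}^Tg_t(x_t).$$

If $K$ divides $T$, then $R(T)$ also bounds the regret over the $K$-benchmark.

**Definition 1** (Minimax regret)**.** $R^*(T)$ is the infimum of the worst-case regret over algorithms that guarantee $Ctr(T)\le0$. $R^{\rm pen}(T)$ is the infimum, over all algorithms, of the worst case of $R(T)+\bar\pi[Ctr(T)]^+$.

Clearly $R^{\rm pen}\le R^*$. When we state the order of the minimax regret, we mean the order of both. By convexity, randomization does not help in expectation, so we consider deterministic algorithms.

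#### 2.2.2. The index

**Definition 2** (Gap and index)**.** A *test* consists of two inputs $\theta,\theta'$ and two prices $\pi,\pi'\in[0,\bar\pi]$. Its *spread* is $\delta=|\pi-\pi'|$, and its *gap* is

$$J=\varphi\Big(\frac{\theta+\theta'}2\Big)-\frac{\psi_\theta(\pi)+\psi_{\theta'}(\pi')}2 .$$

The index of the problem is

$$S(T)=\sup_{\text{tests}}\Big\{\sqrt{T^2J^2+T\delta^2}-TJ\Big\}. \tag{2}$$

All gaps are nonnegative exactly when $\varphi$ is concave. If $J\ge0$, the expression in (2) is at most $\min\{\delta\sqrt T,\ \delta^2/(2J)\}$. For every test it is nondecreasing in $T$, and it is the larger root of $\kappa^2+2\kappa TJ=T\delta^2$. Hence every test satisfies

$$\frac{\delta^2}{1+S(\tau)}\le 2J+\frac{1+S(\tau)}{\tau}\qquad\text{for all }\tau\ge1. \tag{3}$$

*Remark 1.* Informally, fluctuating costs push the learner about $\sqrt T$ off her budget. The adversary can then make money dear when she is short and cheap when she has a surplus, which gains him about $\delta\sqrt T$. To do so he must vary the input, and this handicaps the fixed comparator by about $TJ$.

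This attack needs room for the costs to fluctuate.

**Definition 3** (Noisy inputs)**.** For $\sigma>0$, an input $\theta$ is *$\sigma$-noisy* if there is a vector $v$ with $\theta\pm v\in\Theta$ and $\langle v,\mathbf g(x_\theta)\rangle\ge\sigma$. A test is $\sigma$-noisy if every input on the segment $[\theta,\theta']$ is. We write $S_\sigma(T)$ for (2) restricted to such tests, with $S_\sigma=0$ if there are none.

**Example 1.** Take one site, $f(x)=-\log x$ and $g_p(x)=px-1$, and ignore the endpoints of $\mathcal X$. Then $\varphi(p)=\log p$ and $\psi_p(\pi)=\log p+\log\pi+1-\pi$. So $J\ge c\delta^2$ and $S$ is bounded. With $f(x)=1/x$ instead, $\varphi(p)=p$ and the multiplier is $p$. Tests with zero gap and positive spread now exist, and $S(T)$ has order $\sqrt T$.

## 3. The algorithm

COLD, the algorithm of Liakopoulos et al. (2019), prices the budget by dividing a virtual queue by a fixed cautiousness parameter $V$. CAP adds this ratio to the average of its own past prices. It also varies $V$, reacting most strongly near the two ends of the horizon.

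Let $A$ be a sufficiently large constant depending only on $F,G,\alpha,\rho$, specified in Section 7.1. Set

$$\tau_t=\min\{t,T+1-t\},\qquad \omega_t=\frac1{1+S(\tau_t)},\qquad W_t=\sum_{s\le t}\omega_s,$$

$$W=W_T+3,\qquad V_t=\frac{W_t(W-W_t)}{AW}.$$

> **Cautious Anchored Pricing (CAP)**
>
> Start with $Q_0=0$, $E_0=0$, $\pi_1=0$, $c_1=0$. For $t=1,\dots,T$:
>
> 1. If $Q_{t-1}+F>\rho(T-t)$, play $x_0$ in this and all remaining rounds.
> 2. Otherwise find a saddle point $(x_t,m_t)$ of $\min_{x\in\mathcal X}\max_{m\in\Theta}\{L_m(x,\pi_t)-\langle c_t,m\rangle\}$. Play $x_t$ and observe $\theta_t$.
> 3. Put $Q_t=Q_{t-1}+g_t(x_t)$, $E_t=E_{t-1}+\theta_t-m_t$ and $z_t=\mathbf f(x_t)+\pi_t\mathbf g(x_t)$. Update
>
> $$\pi_{t+1}=\operatorname{clip}_{[0,\bar\pi]}\Big(\frac{\sum_{s\le t}\omega_s\pi_s}{W_t}+\frac{Q_t}{V_t}\Big),\qquad c_{t+1}=\frac{\sum_{s\le t}\omega_sz_s-AE_t}{W_t}.$$

The problem in step 2 is convex in $x$ and linear in $m$, so a saddle point exists. Any nondecreasing upper bound on $S$ may replace $S$, both here and in Proposition 1. If a constant is used, the averages are unweighted and $V_t$ is roughly proportional to $t(T-t)/T$.

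### 3.1. Forecasts and prices

We view $m_t$ as a forecast of $\theta_t$, and $e_t=\theta_t-m_t$ as its error.

**Lemma 1** (One round)**.** *Whenever step 2 is executed, $x_t=y_{m_t}(\pi_t)$ and*

$$f_t(x_t)+\pi_tg_t(x_t)\le\psi_{m_t}(\pi_t)+\langle c_t,e_t\rangle .$$

*Proof.* The first claim is the optimality of $x_t$ against $m_t$. The optimality of $m_t$ against $x_t$ gives $L_{\theta_t}(x_t,\pi_t)-\langle c_t,\theta_t\rangle\le L_{m_t}(x_t,\pi_t)-\langle c_t,m_t\rangle$, which is the second. □

If $\varphi$ is concave, the sum of the terms $\psi_{m_t}(\pi_t)$ is at most the hindsight value of the forecasts. We will show that the difference grows with the dispersion of the prices and actions. The two updates in step 3 lose only a small multiple of that dispersion.

## 4. Performance analysis

Assume (A1)–(A3) throughout, and let

$$B(T)=\sum_{t=1}^T\frac{1+S(t)}{t}.$$

**Proposition 1** (CAP performance)**.** *On every input sequence, CAP has $Ctr(T)\le0$ and $R(T)\le C\,B(T)$. If $\varphi$ is concave, $C$ depends only on $F,G,\alpha,\rho$.*

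**Proposition 2** (Lower bounds)**.**

*(a) If $\varphi$ is not concave, then $R^{\rm pen}(T)\ge cT-C$.*

*(b) If $\varphi$ is concave, every $\sigma$-noisy test gives*

$$R^{\rm pen}(T)\ge\frac{\sigma\delta\sqrt T}{8}-4TJ-\frac{G^2\bar\pi^2}{4\alpha}.$$

*(c) If $\varphi$ is concave and some $\sigma$-noisy input has a positive multiplier, then $R^{\rm pen}(T)\ge c\log T$.*

**Theorem 1** (Achievable rates)**.**

*(a) If $\varphi$ is not concave, the minimax regret is $\Theta(T)$. Otherwise $R^*(T)=\mathcal O(\sqrt T)$.*

*(b) Suppose $J\ge c\delta^{k+2}$ for all tests. Then $R^*(T)=\mathcal O(\log T)$ if $k=0$, and $R^*(T)=\mathcal O(T^{k/(2k+2)})$ if $k>0$.*

*(c) For every $\sigma>0$, with constants that may depend on $\sigma$,*

$$c\,S_\sigma(T)-C\ \le\ \max_{t\le T}R^{\rm pen}(t)\ \le\ \max_{t\le T}R^*(t)\ \le\ C\,(1+S(T))(1+\log T).$$

Thus the index determines the rate up to a logarithmic factor whenever $S_\sigma$ and $S$ have the same order. Some noise condition is needed. If $\Theta$ is a single input with several multipliers, then $S(T)$ has order $\sqrt T$, yet playing $x_\theta$ gives zero regret.

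### 4.1. Outline of the proofs

Proposition 1 combines Lemma 1 with three estimates. Lemma 2 bounds the dispersion of prices and actions by the concavity surplus of the forecasts. Lemmas 3 and 4 bound the cost of the price updates and of the forecast errors by a small multiple of that dispersion, plus $\mathcal O(B(T))$. The surplus then cancels.

Proposition 2(a) is a two-phase argument of the kind used by Mannor et al. (2009). In parts (b) and (c), a single coin flip moves both the current cost and a hidden price. The learner cannot avoid paying their covariance.

## 5. Application to ad placement

### 5.1. Click fraud

Let $u$ be a $C^\infty$ function on the open positive orthant, with positive partial derivatives and negative definite Hessian. Click vectors range over a compact convex subset $P$ of this orthant with nonempty interior. The round's functions are $f=-u$ and $g_p(x)=\langle p,x\rangle-1$.

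Let $\mathcal X$ be a compact convex subset of the open orthant that satisfies (A3) and contains every optimal bid $x_p$ in its interior. After rescaling the parameter $(1,p)$, (A1) and (A2) hold. Define the relative risk aversion along rays by

$$r(x)=-\frac{x^\top\nabla^2u(x)\,x}{\langle\nabla u(x),x\rangle}.$$

**Theorem 2** (Rates under click fraud)**.** *In this model, the minimax regret over the $T$-benchmark is:*

*(i) $\Theta(\log T)$, if $r(x_p)<2$ for all $p\in P$;*

*(ii) $\Theta(T)$, if $r(x_p)>2$ for some $p\in P$.*

*Now suppose that $r\le2$ on $\mathcal X$, and let $k(p)$ be the order of vanishing of $s\mapsto2-r(sx_p)$ at $s=1$. Then the minimax regret is:*

*(iii) $\Theta(T^{k/(2k+2)})$, if $k=\max_{p\in P}k(p)$ is finite, positive and attained in the interior of $P$;*

*(iv) $\Theta(\sqrt T)$, if for some interior $p$ we have $r(sx_p)=2$ for all $s$ near $1$.*

For the isoelastic utilities $\sum_iw_i(x^i)^{1-\gamma}/(1-\gamma)$, with $\gamma,w_i>0$ and the logarithm at $\gamma=1$, we have $r\equiv\gamma$. Taking $\mathcal X$ to be a large box gives:

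| | $\gamma<2$ | $\gamma=2$ | $\gamma>2$ |
|---|---|---|---|
| Minimax regret | $\Theta(\log T)$ | $\Theta(\sqrt T)$ | $\Theta(T)$ |

Every even $k\ge2$ occurs in (iii), already for one site. Take $P=[1/2,2]$ and $u'(x)=\exp(-\int_1^xr(y)\,dy/y)$, where $r(x)=2-(x-1)^k/(1+(x-1)^k)$.

### 5.2. Adversarial utilities

If the adversary may also multiply $u$ by a factor from a nontrivial compact positive interval, the minimax regret becomes linear (Section 7.4). Other changes of utility are harmless, as the next result shows.

**Corollary 1** (Logarithmic utilities)**.** *Let $u_1,\dots,u_T$ be arbitrary real functions on a cone in $\mathbb R^d_+\setminus\{0\}$, with $u_t(sx)=u_t(x)+\log s$ for all $s>0$. Let $p_t\in P$ and $h_t(x)=\langle p_t,x\rangle-u_t(x)$. Let any online algorithm choose points $y_t$ in a fixed compact subset of the cone.*

*Then one can choose scalars $s_t>0$ online so that $\sum_t\langle p_t,s_ty_t\rangle\le T$ and*

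$$\sum_{t}u_t(x_t^*)-\sum_tu_t(s_ty_t)\le\sum_t\big(h_t(y_t)-h_t(x^*_t)\big)+C(1+\log T)$$

*for every sequence $x_1^*,\dots,x_T^*$ in the cone with $\sum_t\langle p_t,x_t^*\rangle\le T$.*

The sum on the right is an ordinary regret with no budget. For the portfolio utility $\log\langle w_t,x\rangle$, with returns in a compact subset of the open orthant, online gradient descent (Zinkevich, 2003) therefore gives $\mathcal O(\sqrt T)$ regret over the $T$-benchmark. For $\sum_iw_t^i\log x^i$, with weights bounded away from zero and summing to one, the strongly convex variant (Hazan et al., 2007) gives $\mathcal O(\log T)$.

## 6. Conclusion

For strongly convex problems with one budget and a strictly feasible action, the full-horizon benchmark is attainable exactly when the hindsight value is concave. The rate then depends on how cheaply the adversary can move the shadow price, and it can be far below $\sqrt T$. Three questions remain open: the exact rate when $S$ is driven by inputs that are not noisy, the logarithmic factor in Theorem 1(c), and the case of several budgets.

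## 7. Appendix with proofs

We use two consequences of strong convexity:

$$L_\theta(x,\pi)\ge\psi_\theta(\pi)+\frac\alpha2\|x-y_\theta(\pi)\|^2,\qquad \|y_\theta(\pi)-y_\theta(\pi')\|\le\frac G\alpha|\pi-\pi'|. \tag{4}$$

The second follows by evaluating the first at each price's counterpart minimizer and adding the two inequalities.

### 7.1. Proof of Proposition 1

#### 7.1.1. The residual

Let $t$ be the number of rounds in which step 2 is executed, and let $j=T-t$. If $t\ge1$, the check in step 1 of round $t$ gives $Q_t\le\rho j$. This also holds for $t=0$. Each of the last $j$ rounds contributes at most $-\rho$, so $Ctr(T)\le0$.

If $j\ge1$, step 1 was triggered in round $t+1$. Hence, for every $j\ge0$,

$$[Q_t]^+\ge\rho j-\rho-F. \tag{5}$$

#### 7.1.2. The regret

The regret is always at most $2FT$. This suffices if $\varphi$ is not concave, since some gap is then negative and $B(T)\ge cT$. It also suffices if $t=0$, since then $T<1+F/\rho$. So assume that $\varphi$ is concave and $t\ge1$.

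Because $S$ is nondecreasing, we have $\omega_s\le\omega_1\le1$, and therefore $\omega_s/W_s\le1/2$ for $s\ge2$. Also $W_s\ge s/(1+S(s))$, and $W-W_s\ge(T-s)/(1+S(T-s))$ for $s<T$. Since $1/V_s=A/W_s+A/(W-W_s)$, it follows that

$$\sum_{s\le T}\frac1{\omega_s\tau_s}\le2B(T),\qquad\sum_{s\le T}\frac1{W_s}\le B(T),\qquad\sum_{s<T}\frac1{V_s}\le2AB(T). \tag{6}$$

Let $\bar m$ be the mean of $m_1,\dots,m_t$. Let $x^*=x_{\bar m}$, let $\lambda^*$ be a multiplier of $\bar m$, and put $z^*=\mathbf f(x^*)+\lambda^*\mathbf g(x^*)$. Define the *surplus* and the *dispersion* by

$$\Delta=t\varphi(\bar m)-\sum_{s\le t}\psi_{m_s}(\pi_s),\qquad U=\sum_{s\le t}\omega_s\big(\|x_s-x^*\|^2+(\pi_s-\lambda^*)^2\big).$$

Concavity gives $\Delta\ge0$. The constants $C_1,C_2$ below do not depend on $A$.

**Lemma 2** (Dispersion bound)**.** $U\le C_1(\Delta+B(T))$.

*Proof.* First take any inputs $\theta,\theta'$ with multipliers $\lambda\ge\lambda'$. Let $J^0$ be the gap of this test, and let $\hat x$ be the optimal action for $(\theta+\theta')/2$. By (4),

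$$\frac\alpha4\big(\|\hat x-x_\theta\|^2+\|\hat x-x_{\theta'}\|^2\big)\le J^0+\frac{\lambda g_\theta(\hat x)+\lambda'g_{\theta'}(\hat x)}2\le J^0+\frac G2(\lambda-\lambda')\|\hat x-x_\theta\|.$$

The last step uses $g_\theta(\hat x)+g_{\theta'}(\hat x)\le0$ and $g_\theta(x_\theta)\le0$. Young's inequality now gives

$$\|x_\theta-x_{\theta'}\|^2\le C\big(J^0+(\lambda-\lambda')^2\big). \tag{7}$$

Let $J_s$ be the gap of the test formed by $(m_s,\pi_s)$ and $(\bar m,\lambda^*)$. Concavity gives $\sum_s\varphi((m_s+\bar m)/2)\le t\varphi(\bar m)$, so $\sum_sJ_s\le\Delta/2$.

Let $\lambda_s$ be a multiplier of $m_s$. Replacing $\pi_s$ by $\lambda_s$ in this test cannot increase its gap. So by (3), both $\omega_s(\pi_s-\lambda^*)^2$ and $\omega_s(\lambda_s-\lambda^*)^2$ are at most $2J_s+1/(\omega_s\tau_s)$.

By Lemma 1 and (4),

$$\|x_s-x^*\|\le\frac G\alpha|\pi_s-\lambda_s|+\|x_{m_s}-x^*\|.$$

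Together with (7) and $\omega_s\le1$, this bounds the $s$-th term of $U$ by $C(J_s+1/(\omega_s\tau_s))$. Sum over $s$ and use (6). □

**Lemma 3** (Price bound)**.**

$$\bar\pi[Q_t]^+-\frac{V_t\bar\pi^2}2\le\sum_{s\le t}\pi_sg_s(x_s)+\frac{3U}A+2AF^2B(T)+\bar\pi F .$$

*Proof.* Let $\nu_s=\sum_{i\le s}\omega_i\pi_i/W_s$ and

$$M_s=\max_{\pi\in[0,\bar\pi]}\Big\{\pi Q_s-\frac{V_s}2(\pi-\nu_s)^2\Big\}.$$

The maximum is attained at $\pi_{s+1}$. We have $M_1\le\bar\pi F$, and $M_t$ is at least the left side of the lemma.

Fix $s<t$. Write $\omega=\omega_{s+1}$, $h=\omega/W_{s+1}$, $w=\pi_{s+1}-\nu_s$ and $\gamma=g_{s+1}(x_{s+1})$. Then $\nu_{s+1}=\nu_s+hw$. Expanding the squares shows that, for every $\pi$,

$$(\pi-\nu_{s+1})^2\ge(1-h)(\pi-\nu_s)^2-hw^2 .$$

The definition of $V_s$ gives $hV_{s+1}\le\omega/A$ and $(1-h)V_{s+1}=V_s-\beta$, where $\beta=\omega W_s/(AW)$. Clearly $\beta\le\omega/A$. Also $\beta\le V_s/4$, because $W-W_s\ge3+\omega\ge4\omega$.

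Take $\pi\in[0,\bar\pi]$ and put $b=\pi-\pi_{s+1}$. Strong concavity of the objective defining $M_s$ gives

$$\begin{aligned}\pi Q_{s+1}-\frac{V_{s+1}}2(\pi-\nu_{s+1})^2&\le M_s-\frac{V_s}2b^2+\pi\gamma+\frac\beta2(b+w)^2+\frac{\omega w^2}{2A}\\&\le M_s+\pi_{s+1}\gamma+\Big(b\gamma-\frac{V_s}4b^2\Big)+\frac{3\omega w^2}{2A}.\end{aligned}$$

Hence $M_{s+1}\le M_s+\pi_{s+1}\gamma+F^2/V_s+3\omega w^2/(2A)$.

From $s$ to $s+1$, the quantity $\min_\nu\sum_{i\le s}\omega_i(\pi_i-\nu)^2$ increases by $\omega(1-h)w^2\ge\omega w^2/2$. At time $t$ it is at most $U$. So the terms $\omega w^2$ sum to at most $2U$. Summing over $s$, and using $\pi_1=0$ and (6), proves the lemma. □

**Lemma 4** (Forecast bound)**.** *If $A\ge\max\{1,2(1+\bar\pi)^2G^2/\alpha\}$, then*

$$t\varphi(\bar m)+\sum_{s\le t}\langle c_s,e_s\rangle\le t\varphi(\bar\theta_t)+\frac{C_2U}A+4AB(T)+C .$$

*Proof.* Let $q_s(a)=\langle a,e_s\rangle+\frac{\omega_s}{2A}\|a-z_s\|^2$. The update of CAP is the gradient step $c_{s+1}=c_s-(A/W_s)\nabla q_s(c_s)$. We follow the analysis of Hazan et al. (2007). With $W_0=0$, strong convexity gives, for every $a\in\mathbb R^n$,

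$$q_s(c_s)-q_s(a)\le\frac{W_{s-1}}{2A}\|c_s-a\|^2-\frac{W_s}{2A}\|c_{s+1}-a\|^2+\frac A{2W_s}\|\nabla q_s(c_s)\|^2 .$$

Since $\|e_s\|\le2$, the last term is at most

$$\frac{4A}{W_s}+\frac{\omega_s^2}{AW_s}\|c_s-z_s\|^2 .$$

For $s\ge2$, the second summand is at most the quadratic part of $q_s(c_s)$. For $s=1$, it is bounded by a constant. Summing and using (6),

$$\sum_{s\le t}\langle c_s,e_s\rangle\le\langle a,E_t\rangle+\sum_{s\le t}\frac{\omega_s}{2A}\|a-z_s\|^2+4AB(T)+C .$$

Choose $a=z^*-AE_t/(2W_t)$. We have $W_t\le t$ and $\|z_s-z^*\|\le(1+\bar\pi)G\|x_s-x^*\|+F|\pi_s-\lambda^*|$. Therefore

$$\sum_{s\le t}\langle c_s,e_s\rangle\le\langle z^*,E_t\rangle-\frac{A\|E_t\|^2}{4t}+\frac{C_2U}A+4AB(T)+C .$$

On the other hand, $t\bar\theta_t=t\bar m+E_t$. Weak duality and (4) give

$$\begin{aligned}t\varphi(\bar\theta_t)&\ge\min_x\big\{tL_{\bar m}(x,\lambda^*)+\langle E_t,\mathbf f(x)+\lambda^*\mathbf g(x)\rangle\big\}\\&\ge t\varphi(\bar m)+\langle z^*,E_t\rangle-\frac{(1+\bar\pi)^2G^2\|E_t\|^2}{2\alpha t}.\end{aligned}$$

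The last two displays and the condition on $A$ prove the lemma. □

Fix $A=\max\{1,\ 2(1+\bar\pi)^2G^2/\alpha,\ C_1(C_2+3),\ \bar\pi^2/2\}$. Sum Lemma 1 over $s\le t$ and add Lemmas 3 and 4:

$$\sum_{s\le t}f_s(x_s)-t\varphi(\bar\theta_t)+\bar\pi[Q_t]^+-\frac{V_t\bar\pi^2}2\le-\Delta+\frac{(C_2+3)U}A+CB(T).$$

By Lemma 2 and the choice of $A$, the right side is at most $CB(T)$.

It remains to account for the last $j$ rounds. The learner loses at most $Fj$ in them. Weak duality at a multiplier of $\bar\theta_t$ gives $T\varphi(\bar\theta_T)\ge t\varphi(\bar\theta_t)-F(1+\bar\lambda)j$. Moreover $V_t\le(j+3)/A$, so $V_t\bar\pi^2/2\le j+3$. Using (5),

$$R(T)\le CB(T)-\bar\pi(\rho j-\rho-F)+(j+3)+F(2+\bar\lambda)j .$$

The terms in $j$ cancel by the definition of $\bar\pi$. Since $B(T)\ge1$, Proposition 1 follows. □

### 7.2. Proof of Proposition 2

#### 7.2.1. Part (a)

Suppose an algorithm guarantees $R(T)+\bar\pi[Ctr(T)]^+\le Z$. Run it on a constant sequence $\theta'$ with multiplier $\lambda'$. By (4),

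$$\frac\alpha2\sum_t\|x_t-x_{\theta'}\|^2\le R(T)+\lambda'Ctr(T)\le Z .$$

Thus $Z\ge0$, for any problem, and $\sum_t\|x_t-x_{\theta'}\|\le\sqrt{2ZT/\alpha}$.

If $\varphi$ is not concave, there are inputs with

$$\varphi\Big(\frac{\theta+\theta'}2\Big)=\frac{\varphi(\theta)+\varphi(\theta')}2-\varepsilon,\qquad\varepsilon>0.$$

Name them so that their chosen multipliers satisfy $\lambda'\ge\lambda$. Then $\lambda g_{\theta'}(x_{\theta'})=0$, so $L_{\theta'}(x_{\theta'},\lambda)=\varphi(\theta')$.

Now present $\theta'$ for $\lfloor T/2\rfloor$ rounds and $\theta$ afterwards. In the first phase the algorithm acts as it did on the constant sequence. In the second phase $L_\theta(x_t,\lambda)\ge\varphi(\theta)$. Since $\varphi$ is Lipschitz,

$$Z\ge R(T)+\lambda\,Ctr(T)\ge\varepsilon T-C-(1+\bar\pi)G\sqrt{2ZT/\alpha}.$$

This forces $Z\ge cT-C$. □

#### 7.2.2. Parts (b) and (c)

Now $\varphi$ is concave and Lipschitz. So at every input it has an affine majorant $\ell$ on $\Theta$ that touches it there. Call $\ell(m)-\psi_m(\pi)\ge0$ the *deficit* of the pair $(m,\pi)$.

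**Lemma 5** (Intermediate prices)**.** *Let $\ell$ be an affine majorant of the concave function $\varphi$, and let $\pi'\le q\le\pi$. There is $m\in[\theta,\theta']$ such that the deficit of $(m,q)$ is at most the larger of the deficits of $(\theta,\pi)$ and $(\theta',\pi')$.*

*Proof.* The function $\gamma(m)=g_m(y_m(q))$ is continuous, and $\psi_m(q')\le\psi_m(q)+(q'-q)\gamma(m)$ for every price $q'$. If $\gamma(\theta)\le0$, take $m=\theta$. If $\gamma(\theta')\ge0$, take $m=\theta'$.

Otherwise $\gamma(m)=0$ for some $m$ on the segment, and there $\psi_m(q)=\varphi(m)$. Since $\ell-\varphi$ is convex, its value at $m$ is at most its larger endpoint value. That value is at most the larger deficit. □

**Lemma 6** (Random prices)**.** *Let $\xi_1,\xi_2,\dots$ be independent uniform signs. Let the $\sigma$-noisy input $m_t$ and the step $\eta_t\ge0$ be functions of $\xi_1,\dots,\xi_{t-1}$. Suppose that $q_t=q_{t-1}+\eta_t\xi_t$, started at a fixed $q_0$, stays in $[0,\bar\pi]$. Then for every affine majorant $\ell$ of $\varphi$,*

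$$R^{\rm pen}(T)\ge\sum_{t=1}^T\mathbb E\Big[\sigma\eta_t-\frac{G^2\eta_t^2}\alpha-2\big(\ell(m_t)-\psi_{m_t}(q_{t-1})\big)\Big].$$

*Proof.* Let $v_t$ be the vector of Definition 3 for $m_t$, so that $\|v_t\|\le1$. Present the inputs $\theta_t=m_t+\xi_tv_t$. The benchmark satisfies

$$\mathbb E[T\varphi(\bar\theta_T)]\le\sum_t\mathbb E\,\ell(\theta_t)=\sum_t\mathbb E\,\ell(m_t).$$

For the learner, $\bar\pi[Ctr(T)]^+\ge q_TCtr(T)$. As $q_t$ is a martingale, $\mathbb E[q_Tg_t(x_t)]=\mathbb E[q_tg_t(x_t)]$.

Condition on $\xi_1,\dots,\xi_{t-1}$ and drop the time indices, writing $q=q_{t-1}$. The conditional mean of $f_t(x_t)+q_tg_t(x_t)$ is

$$L_m(x,q)+\eta\langle v,\mathbf g(x)\rangle\ \ge\ \psi_m(q)+\frac\alpha2\|x-y_m(q)\|^2+\eta\sigma-\eta G\|x-x_m\| .$$

By (4), $\frac\alpha2\|x_m-y_m(q)\|^2\le\varphi(m)-\psi_m(q)$. Hence

$$\frac\alpha2\|x-y_m(q)\|^2\ge\frac\alpha4\|x-x_m\|^2-\varphi(m)+\psi_m(q).$$

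So the conditional mean is at least $2\psi_m(q)-\varphi(m)+\eta\sigma-G^2\eta^2/\alpha$. Subtract $\ell(m)$, use $\varphi\le\ell$, and sum over $t$. □

*Part (b).* Let $\ell$ touch $\varphi$ at $(\theta+\theta')/2$. The two deficits of the test sum to $2J$. By Lemma 5, every price between $\pi$ and $\pi'$ can be paired with an input on the segment at deficit at most $2J$. Let $m_t$ be such an input for the price $q_{t-1}$.

Put $N=\lceil\sqrt T\rceil$. Start at $q_0=(\pi+\pi')/2$, use steps of size $\eta=\delta/(2N)$, and stop moving on reaching $\pi$ or $\pi'$.

Let $a$ be the probability of reaching an endpoint within $T$ rounds. The expected number of moves equals the expected squared displacement of the underlying unit-step walk, so it is at least $aN^2$. It is also at least $(1-a)T$, and hence at least $T/2$. Lemma 6 gives

$$R^{\rm pen}(T)\ge\frac{\sigma\eta T}2-\frac{G^2\eta^2T}\alpha-4TJ.$$

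Since $\sqrt T\le N\le2\sqrt T$, part (b) follows.

*Part (c).* Let $m$ be the given input and $\lambda>0$ its multiplier. Take $m_t=m$ for all $t$, and let $\ell$ touch $\varphi$ at $m$. Since $g_m(x_m)=0$, (4) bounds the deficit at price $q$ by $G^2(q-\lambda)^2/(2\alpha)$.

Let $b=\min\{\lambda,\bar\pi-\lambda\}/2$ and $0<\varepsilon\le b/2$. Start at $q_0=\lambda$. Use $\eta_t=\varepsilon/(T-t+1)$ until $|q_{t-1}-\lambda|\ge b$, and $\eta_t=0$ from then on. The walk stays in $[0,\bar\pi]$, and

$$\mathbb E\big[\eta_t^2+(q_{t-1}-\lambda)^2\big]=\mathbb E(q_t-\lambda)^2\le\frac{2\varepsilon^2}{T-t+1}.$$

By Chebyshev's inequality, the walk stops with probability at most $2\varepsilon^2/b^2\le1/2$. Lemma 6 gives

$$R^{\rm pen}(T)\ge\Big(\frac{\sigma\varepsilon}2-\frac{2G^2\varepsilon^2}\alpha\Big)\sum_{i=1}^T\frac1i .$$

The coefficient is positive for small $\varepsilon$. □

### 7.3. Proof of Theorem 1

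If $\varphi$ is not concave, Proposition 2(a) and the bound $R^*(T)\le2FT$ give the rate $\Theta(T)$. If $\varphi$ is concave, then $S(t)\le\bar\pi\sqrt t$, and Proposition 1 gives $\mathcal O(\sqrt T)$. This proves (a).

Under the hypothesis of (b), $S(t)\le C\sup_{\delta>0}\min\{\delta\sqrt t,\delta^{-k}\}\le Ct^{k/(2k+2)}$. Proposition 1 gives the claim.

The upper bound in (c) follows from Proposition 1 and the monotonicity of $S$. If $\varphi$ is not concave, the lower bound follows from Proposition 2(a), because $S(T)\le CT$.

If $\varphi$ is concave, take a $\sigma$-noisy test. Put $t=\min\{T,\lfloor(\sigma\delta/(64J))^2\rfloor\}$, with $t=T$ if $J=0$. If $t\ge1$, Proposition 2(b) gives

$$R^{\rm pen}(t)\ge\frac{\sigma\delta\sqrt t}{16}-C\ge c\min\Big\{\delta\sqrt T,\frac{\delta^2}{2J}\Big\}-C .$$

If $t=0$, then $\delta^2/(2J)\le32\bar\pi/\sigma$, and $R^{\rm pen}\ge0$ suffices. Taking the supremum over tests proves (c). □

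### 7.4. Proofs for Section 5

**Setup.** Let $\mu(x)=\langle\nabla u(x),x\rangle>0$. Since optimal bids are interior, the optimality conditions say that $x\in\mathcal X$ equals $x_p$ exactly when $p=\nabla u(x)/\mu(x)$. The multiplier is then $\mu(x)$. Consequently the optimal bids form a compact set, and $p\mapsto x_p$ is continuous.

Every click vector in a small ball around an interior point of $P$ is $\sigma$-noisy for a common $\sigma>0$: perturb all its coordinates by the same small amount.

Fix $\hat p\in P$. Write $\hat x=x_{\hat p}$, $\hat\lambda=\mu(\hat x)$ and $\ell(p)=L_p(\hat x,\hat\lambda)$. Define

$$D(s)=u(\hat x/s)-u(\hat x)+\hat\lambda(s-1).$$

There is $\varepsilon>0$, independent of $\hat p$, such that $\hat x/s\in\mathcal X$ whenever $|s-1|\le\varepsilon$. Differentiation gives

$$D(1)=D'(1)=0,\qquad D''(s)=s^{-2}\mu(\hat x/s)\big(2-r(\hat x/s)\big). \tag{8}$$

For $p$ near $\hat p$, the bid $\hat x/\langle p,\hat x\rangle$ is feasible. Hence

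$$\varphi(p)\le\ell(p)-D(\langle p,\hat x\rangle). \tag{9}$$

Evaluating $L_p(\cdot,s\hat\lambda)$ at $\hat x/s$ shows that, for every $p\in P$ and $|s-1|\le\varepsilon$,

$$\ell(p)-\psi_p(s\hat\lambda)\ge D(s). \tag{10}$$

**Upper bounds in Theorem 2.** In cases (i), (iii) and (iv), after shrinking $\varepsilon$, (8) gives $D''\ge0$ and $D\ge0$ for $|s-1|\le\varepsilon$. By (9), at every point $\varphi$ has a local affine majorant that touches it. A continuous function with this property is concave, and its local majorants are then global. Theorem 1(a) now gives the upper bound in (iv).

Treat (i) as the case $k=0$ of (iii). By compactness, for every $\hat p$ the Taylor polynomial of $D''$ of degree $k$ at $1$ has a coefficient of magnitude at least $c$. Write

$$D(1+e)=e^2\int_0^1(1-a)\,|D''(1+ae)|\,da .$$

This weighted integral is a norm on polynomials in $a$ of degree at most $k$. By equivalence of norms, it is at least $c|e|^k-C|e|^{k+1}$. After shrinking $\varepsilon$ again, $D(s)\ge c|s-1|^{k+2}$ for $|s-1|\le\varepsilon$, uniformly in $\hat p$.

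By (10), whenever $|\pi/\hat\lambda-1|\le\varepsilon$ we have

$$\ell(p)-\psi_p(\pi)\ge c|\pi-\hat\lambda|^{k+2}. \tag{11}$$

For any other $\pi\in[0,\bar\pi]$, apply Lemma 5 to $(p,\pi)$ and $(\hat p,\hat\lambda)$ at the intermediate price $(1\pm\varepsilon)\hat\lambda$. The second pair has deficit zero, so (10) shows that the first has deficit at least $c\varepsilon^{k+2}$. Prices are bounded, so (11) holds for all $\pi\in[0,\bar\pi]$ with a smaller $c$.

Given a test, let $\hat p$ be the midpoint of its inputs. The two deficits sum to $2J$, so (11) gives $J\ge c\delta^{k+2}$. Theorem 1(b) yields the upper bounds in (i) and (iii).

**Lower bounds in Theorem 2.** Case (i) follows from Proposition 2(c).

For the other cases, let $\hat p$ be an interior point of $P$. For $s$ near $1$, the vector $p(s)=\nabla u(\hat x/s)/\mu(\hat x/s)$ lies in $P$. Its optimal bid is $\hat x/s$, and $\langle p(s),\hat x\rangle=s$. Therefore

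$$\varphi(p(s))=\ell(p(s))-D(s). \tag{12}$$

In case (ii), continuity lets us choose an interior $\hat p$ with $r(\hat x)>2$. By (9), $\varphi(p)\le\ell(p)+\mathcal O(\|p-\hat p\|^2)$, and $\varphi(\hat p)=\ell(\hat p)$. If $\varphi$ were concave, this would imply $\varphi\le\ell$ on $P$. But $D(s)<0$ for $s\ne1$ near $1$, contradicting (12). So Theorem 1(a) gives $\Theta(T)$.

In cases (iii) and (iv), let $\hat p$ be the interior point in the hypothesis. Consider the test formed by $p(s)$, $\hat p$ and their multipliers. It is $\sigma$-noisy for $s$ near $1$. By (12) and $\varphi\le\ell$, its gap is at most $D(s)/2$. Since $r(\hat x)=2$,

$$\frac{d}{ds}\mu(\hat x/s)\Big|_{s=1}=\hat\lambda\,(r(\hat x)-1)=\hat\lambda,$$

so its spread is at least $c|s-1|$.

In case (iv), $D$ vanishes near $1$. Proposition 2(b), with a fixed $s\ne1$, gives $\Omega(\sqrt T)$.

In case (iii), $D(s)\le C|s-1|^{k+2}$. Taking $s=1+aT^{-1/(2k+2)}$ in Proposition 2(b) gives

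$$R^{\rm pen}(T)\ge(ca-Ca^{k+2})\,T^{k/(2k+2)}-C .$$

A small constant $a>0$ completes the proof of Theorem 2. □

**Adversarial scaling of the utility.** If the loss is $-wu$, the hindsight value is $w\varphi(p)$. Take an interior $\hat p$ and the inputs $(w+a,p(s))$ and $(w-a,\hat p)$, with $a>0$ fixed. By (9) and (12), the gap at their multipliers is at most $C(s-1)^2-a\hat\lambda(s-1)/2$. This is negative for $s$ slightly above $1$, so Theorem 1(a) gives linear minimax regret.

**Proof of Corollary 1.** The numbers $b_t=\langle p_t,y_t\rangle$ lie in a fixed compact positive interval. Run CAP on the one-site problem with $u=\log$ and clicks $b_t$, and call its actions $s_t$. Let $\bar b$ be the mean of the $b_t$. By Proposition 1 and the proof of Theorem 2(i), we have $\sum_ts_tb_t\le T$ and

$$\sum_t\log s_t\ge-T\log\bar b-C(1+\log T)\ge T-\sum_tb_t-C(1+\log T).$$

Hence $\sum_tu_t(s_ty_t)\ge T-\sum_th_t(y_t)-C(1+\log T)$. Any comparator sequence within budget satisfies $\sum_tu_t(x_t^*)\le T-\sum_th_t(x_t^*)$. Subtracting gives the claim. □
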